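# Conditional negative dependence, clustered samples, and sharp discrepancy exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampling scheme does no worse than Monte Carlo on functions monotone in each variable if each pair of coordinates of two randomly chosen points, given the preceding pairs, is negatively quadrant dependent with uniform marginals. Lemieux proved that scrambled $(0,m,2)$-nets have this property, showed that it fails for three-dimensional nets, and proposed designing other schemes that have it. We determine how accurate such schemes can be. In each fixed dimension $s\ge3$, their smallest mean square $L_2$-discrepancy with $n$ points is $n^{-1-1/d_s+o(1)}$, where

$$d_s=\max_{1\le r<s}\frac{s-r+2}{1+2^{-r}}-1=s-\log_2s+O(1).$$

The exponent is $8/5$ in dimension three and $10/7$ in dimension four, against $2$ for scrambled nets. Schemes that reach it must have clustered projections. Scrambled or randomly shifted point sets with the property cannot do better than order $n^{-1-1/(s-1)}$. We also show that uniformity of the conditional marginals, which is implicit in the original argument, cannot be dropped from the variance guarantee.

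*Key words:* negative quadrant dependence, discrepancy, lower bounds, scrambled nets, variance reduction

*MSC subject classification:* 11K38, 65C05, 60E15

---

## 1. Introduction

Randomized quasi-Monte Carlo methods estimate the integral of $f$ over $[0,1)^s$ by

$$\hat\mu_n(f)=\frac1n\sum_{i=1}^n f(\mathbf U_i),$$

where the $\mathbf U_i$ are uniformly distributed but dependent. Two things are wanted from such an estimator. Its variance should decrease faster than that of the Monte Carlo (MC) estimator. It should also be no larger than the MC variance at every sample size, for a class of functions that is easy to recognize.

Lemieux [7] approaches the second goal through the joint distribution of two points of the sample. Her paper ends by proposing the design of schemes with one of three properties: negative upper orthant dependence (NUOD), coordinate-wise independent negative quadrant dependence (NQD), and a conditional form of NQD. We ask what these properties cost in terms of the first goal. We measure accuracy by the mean square $L_2$-discrepancy $\mathcal D^2$, which is the variance of $\hat\mu_n$ averaged over indicators of boxes anchored at the origin.

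For the first two properties the answer is simple. Wiart, Lemieux and Dong [11] proved that scrambled $(0,m,s)$-nets are NUOD. These nets have $\mathcal D^2=O(n^{-2}(\log n)^{s-1})$ [3], which is optimal by Roth's theorem [9]. The guarantee attached to NUOD, however, concerns quasi-monotone functions. Coordinate-wise independent NQD schemes, such as Latin hypercube samples and the randomized lattices of Wnuk and Gnewuch [12], cover all functions monotone in each variable. For $s\ge2$ they have $\mathcal D^2$ of the MC order $1/n$ (Remark 2).

The conditional property is the natural candidate for meeting both goals. It covers all functions monotone in each variable, and scrambled nets have it when $s=2$. It fails for scrambled $(0,m,3)$-nets with $m\ge2$ [7, Proposition 11], but this leaves room for other constructions. The property and a variant of it were studied further in [12, 13]. We know of no earlier lower bound for this class beyond Roth's.

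Our main result is the optimal exponent in every dimension. We require the conditional marginals to be uniform, a point discussed in Section 2.2. Set

$$d(s,r)=\frac{s-r+2}{1+2^{-r}}-1,\qquad d_s=\max_{r\in\{1,\dots,s-1\}}d(s,r).\tag{1}$$

First, every conditionally NQD scheme satisfies $\mathcal D^2\ge c_sn^{-1-1/d_s}$. Second, for $s\ge3$ and all $n\ge3$ we construct a scheme that attains this bound up to a factor $n^{o(1)}$. Third, for $s\ge3$ the optimal exponent drops to $1+1/(s-1)$ if the projection on the first $s-1$ coordinates may not cluster. This restriction applies to every conditionally NQD scheme obtained by scrambling or by a random shift. Table 1 compares these exponents with that of jittered sampling, for which see [5].

**Table 1.** Exponent $\beta$ in $\mathcal D^2=n^{-\beta+o(1)}$.

| $s$ | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|
| Scrambled $(0,m,s)$-nets | 2 | 2 | 2 | 2 | 2 |
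| Best conditionally NQD scheme | 8/5 | 10/7 | 4/3 | 24/19 | 8/7 |
| Best such scheme without clustering | 3/2 | 4/3 | 5/4 | 6/5 | 10/9 |
| Jittered sampling | 4/3 | 5/4 | 6/5 | 7/6 | 11/10 |

Both bounds come from one mechanism. Conditional NQD makes the errors due to a new coordinate negatively correlated across disjoint regions of the preceding coordinates. As is familiar for determinantal processes, such correlations tie the variance in a region to its boundary. The new ingredient is a recursion over the coordinates. A small discrepancy forces each projection to spread over many cells, and this makes the next coordinate more costly. The optimal construction therefore clusters its projections as much as the NQD constraint permits.

Section 2 fixes the definitions and decomposes the discrepancy by coordinate. The lower bound is proved in Section 3 and the construction is given in Section 4. Section 5 treats schemes without clustering, and Section 6 concludes. Three elementary lemmas are proved in the appendix.

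## 2. Background and notation

### 2.1. Sampling schemes and discrepancy

A *sampling scheme* $\tilde P_n=\{\mathbf U_1,\dots,\mathbf U_n\}$ consists of $n\ge2$ random points, each uniform over $[0,1)^s$. The pair $(I,J)$ is uniform over the ordered pairs of distinct indices and is independent of the points. We write $\mathbf U_i^{(j)}=(U_{i,1},\dots,U_{i,j})$. Inequalities between vectors are coordinate-wise, $|G|$ is the length of an interval $G$, and $[0,1)^0$ is a single point of measure one.

The mean square $L_2$-discrepancy is

$$\mathcal D^2=\mathrm E\int_{[0,1]^s}\Big(\frac1n\sum_{i=1}^n\mathbf 1_{\mathbf U_i<\mathbf u}-\prod_{j=1}^su_j\Big)^2d\mathbf u=\int_{[0,1]^s}\mathrm{Var}\big(\hat\mu_n(\mathbf 1_{[\mathbf 0,\mathbf u)})\big)\,d\mathbf u .$$

Note that $0<\mathcal D\le1$.

### 2.2. The conditional NQD property

A pair $(X,Y)$ is NQD if $P(X\le x,Y\le y)\le P(X\le x)P(Y\le y)$ for all $x,y$ [6].

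**Definition 1.** A sampling scheme is *conditionally NQD* (CNQD) if, for $j=1,\dots,s$, the conditional distribution of $(U_{I,j},U_{J,j})$ given $(\mathbf U_I^{(j-1)},\mathbf U_J^{(j-1)})$ is almost surely NQD with uniform marginals.

Suppose $f$ is square-integrable and monotone in each variable. Given the first $s-1$ pairs, the expectation of $f(\mathbf U_I)f(\mathbf U_J)$ is at most $\bar f(\mathbf U_I^{(s-1)})\bar f(\mathbf U_J^{(s-1)})$, where $\bar f$ is the integral of $f$ over its last variable. Since $\bar f$ is again monotone, induction shows that a CNQD scheme does no worse than MC on $f$. This is the argument of [7, Proposition 13 and Corollary 2]. The same conditioning gives

$$P(\mathbf U_I<\mathbf u,\ \mathbf U_J<\mathbf v)\le\prod_{j=1}^su_jv_j .\tag{2}$$

Uniform conditional marginals are not among the stated hypotheses in [7]. The proof there uses them when it takes the conditional law of one point to be unaffected by the earlier coordinates of the other. They hold automatically for scrambled point sets, so the application to $(0,m,2)$-nets is not affected. Without them, the condition says almost nothing about coordinates $2,\dots,s$. We show this with an idea borrowed from secret sharing [10].

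**Proposition 1.** *Let $\tilde P_n$ be a sampling scheme for which the integers $a_i=\lfloor nU_{i,1}\rfloor$ are almost surely distinct. By changing each $U_{i,1}$ by less than $1/n$, one can obtain a sampling scheme in which all the conditional distributions of Definition 1 are NQD, though not necessarily with uniform marginals.*

*Proof.* Let $A,\Theta$ be independent and uniform over $[0,1)$, and let $\{\cdot\}$ denote the fractional part. Realize $\tilde P_n$ as a Borel function of the uniform variable $\{n!\,\Theta\}$. Replace $U_{i,1}$ by $(a_i+\{A+a_i\Theta\})/n$. Since $\{A+a_i\Theta\}$ is uniform and independent of $\Theta$, each point remains uniform.

The pair $(a_I,a_J)$ is independent of $(A,\Theta)$. For $a\ne a'$, the variables $\{A+a\Theta\}$ and $\{A+a'\Theta\}$ are independent. The first pair of coordinates therefore has the same law as in one-dimensional stratified sampling, which is NQD [12, Lemma 2.1].

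This pair determines $a_I$, $a_J$ and $\{(a_I-a_J)\Theta\}$. Hence it determines $\{n!\,\Theta\}$, and with it all remaining coordinates of both points. The later conditional distributions are point masses, which are NQD. □

**Remark 1.** Apply Proposition 1 to a scheme whose points all share their second coordinate. For $f(\mathbf u)=u_2$, the resulting variance is $n$ times the MC variance.

The variant in [13, Section 2.2], which conditions on product events, needs similar care. With $A,B$ independent and uniform, the scheme $\{(A,B),(B,A)\}$ satisfies that variant and doubles the MC variance of $u_1+u_2$. All our results refer to Definition 1.

### 2.3. Decomposing the discrepancy

For $1\le j\le s$, $t\in[0,1]$ and a bounded Borel function $g$ on $[0,1)^{j-1}$, let

$$M_{j,t}(g)=\frac1n\sum_{i=1}^ng(\mathbf U_i^{(j-1)})\,(\mathbf 1_{U_{i,j}<t}-t),$$

$$S_j(t)=\int_{[0,1]^{j-1}}\mathrm E\,M_{j,t}(\mathbf 1_{[\mathbf 0,\mathbf u)})^2\,d\mathbf u,\qquad S_j=\int_0^1S_j(t)\,dt .$$

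**Lemma 1.** *A CNQD scheme satisfies $\mathcal D^2=\sum_{j=1}^s3^{j-s}S_j$.*

*Proof.* Let $\Delta_j(\mathbf u)=n^{-1}\sum_i\mathbf 1_{\mathbf U_i^{(j)}<\mathbf u}-u_1\cdots u_j$, with $\Delta_0=0$. Then

$$\Delta_j(\mathbf u,t)=M_{j,t}(\mathbf 1_{[\mathbf 0,\mathbf u)})+t\,\Delta_{j-1}(\mathbf u).$$

Expand the expected product of the two terms as a sum over pairs of points. The diagonal part vanishes because each point is uniform. The remaining part vanishes because the conditional marginals are uniform. Thus $\mathrm E\int\Delta_j^2=S_j+\frac13\mathrm E\int\Delta_{j-1}^2$. □

**Remark 2.** Suppose $s\ge2$ and the pairs $(U_{I,j},U_{J,j})$ are independent, with a common NQD distribution function $F$. Then

$$n\,\mathrm E\,M_{2,t}(\mathbf 1_{[0,u)})^2=ut(1-t)+(n-1)F(u,u)\big(F(t,t)-t^2\big).$$

We have $F(u,u)\le u^2$. We also have $(n-1)(F(t,t)-t^2)\ge-t(1-t)$, because $\mathrm E\Delta_1(t)^2\ge0$. The right-hand side is therefore at least $u(1-u)t(1-t)$, and $\mathcal D^2\ge3^{2-s}/(36n)$.

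## 3. A lower bound for CNQD sampling schemes

**Theorem 1.** *For each $s\ge2$ there is a constant $c_s>0$ such that every CNQD scheme with $n$ points in $[0,1)^s$ satisfies*

$$\mathcal D^2\ge c_s\,n^{-1-1/d_s}.$$

*In particular, the variance of $\hat\mu_n$ is at least this large for the indicator of some anchored box.*

The proof needs two estimates. The first passes from anchored boxes to the cells of a grid. The second shows that little mass can concentrate in a cell when a coordinate is added.

### 3.1. From boxes to cells

Fix $0<\delta\le1$. Cut each axis into intervals of length $\delta$ with a uniformly distributed offset. The offsets are independent of each other and of the scheme. Products of these intervals, intersected with $[0,1)^j$, are called *$j$-cells*. Expectations now include the offsets. We use the weights

$$\rho_j(\mathbf x)=\prod_{a=1}^j(1-x_a),\qquad\rho_0=1 .$$

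**Lemma 2.** *For a CNQD scheme and $1\le j\le s$,*

$$\mathrm E\sum_Q\int_0^1M_{j,t}(\rho_{j-1}\mathbf 1_Q)^2\,dt\le3^{s+1}\,\frac{\mathcal D^2}{\delta},$$

*where the sum is over the $(j-1)$-cells.*

*Proof.* Fix $t$, and write $M=M_{j,t}$, $S=S_j(t)$ and $\rho=\rho_{j-1}$. Define a symmetric measure $w$ on pairs of points of $[0,1)^{j-1}$ by

$$\int\phi\,dw=-\frac{n-1}n\,\mathrm E\Big[\phi(\mathbf U_I^{(j-1)},\mathbf U_J^{(j-1)})\,\rho(\mathbf U_I)\rho(\mathbf U_J)\,(\mathbf 1_{U_{I,j}<t}-t)(\mathbf 1_{U_{J,j}<t}-t)\Big].$$

By Definition 1, $w$ is nonnegative. For fixed disjoint sets $Q,Q'$ there are no diagonal terms, so

$$w(Q\times Q')=-\mathrm E\big[M(\rho\mathbf 1_Q)M(\rho\mathbf 1_{Q'})\big].\tag{3}$$

Since $\rho=\int\mathbf 1_{[\mathbf 0,\mathbf u)}d\mathbf u$, Jensen's inequality gives $\mathrm EM(\rho)^2\le S$.

For $a<j$, let $g_y(\mathbf x)=\rho(\mathbf x)\mathbf 1_{x_a<y}$. This is the same average of boxes, with $u_a$ replaced by $\min(u_a,y)$. The minimum of two independent uniform variables has density at most $2$, so $\int_0^1\mathrm EM(g_y)^2dy\le2S$. By (3),

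$$w\{(\mathbf x,\mathbf x'):x_a<y\le x'_a\}=\mathrm E\big[M(g_y)^2-M(g_y)M(\rho)\big]\le\tfrac32\mathrm EM(g_y)^2+\tfrac12\mathrm EM(\rho)^2 .$$

Integrating over $y$ and using symmetry, we get $\int|x_a-x'_a|\,dw\le7S$.

For a fixed grid, (3) also gives

$$\sum_Q\mathrm EM(\rho\mathbf 1_Q)^2=\mathrm EM(\rho)^2+w\{\mathbf x\text{ and }\mathbf x'\text{ lie in different cells}\}.$$

The random grid separates $\mathbf x$ from $\mathbf x'$ with probability at most $\sum_a|x_a-x'_a|/\delta$. The average of the right-hand side is thus at most $S+7(j-1)S/\delta\le7jS/\delta$. Now integrate over $t$, and use $S_j\le3^{s-j}\mathcal D^2$ and $7j\,3^{-j}\le3$. □

### 3.2. How mass spreads from one coordinate to the next

The following one-dimensional inequality is proved in the appendix.

**Lemma 3.** *Let $\nu$ be a finitely supported positive measure on $[0,1)$ with total mass $z>0$. For any finite family of disjoint intervals $G\subseteq[0,1)$, single points allowed,*

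$$\sum_G\big(\nu(G)-z|G|\big)_+^3\le12z\int_0^1\big(\nu([0,t))-zt\big)^2dt .$$

For $j<s$, write $i\sim_ji'$ if $\mathbf U_i^{(j)}$ and $\mathbf U_{i'}^{(j)}$ lie in the same $j$-cell. Write $i\sim_si'$ if $i\sim_{s-1}i'$ and $U_{i,s}=U_{i',s}$. Set

$$m_j(i)=\frac1n\sum_{i'\sim_ji}\rho_j(\mathbf U_{i'}),\qquad0\le j\le s .$$

For a random set of indices $\mathcal I$, let

$$\pi(\mathcal I)=\frac1n\,\mathrm E\sum_{i\in\mathcal I}\rho_s(\mathbf U_i).$$

Then $m_0(i)=1$ and $\pi(\{1,\dots,n\})=2^{-s}$. Since $\rho_s(\mathbf U_i)\le n\,m_s(i)$, we also have

$$\pi\{i:m_s(i)\le\tau\}\le n\tau .\tag{4}$$

**Proposition 2.** *Consider a CNQD scheme. Let $1\le j\le s$ and $\tau,\tau'>0$, with $\tau'\ge2\delta\tau$ if $j<s$. Then, with $C_0=96\cdot3^{s+1}$,*

$$\pi\{i:m_{j-1}(i)\le\tau,\ m_j(i)>\tau'\}\le C_0\,\frac{\tau\,\mathcal D^2}{\delta\,\tau'^2}.$$

*Proof.* Fix a realization and an occupied $(j-1)$-cell $Q$. Let $\nu$ put mass $\rho_{j-1}(\mathbf U_i)/n$ at $U_{i,j}$ for each $i$ with $\mathbf U_i^{(j-1)}\in Q$. Its total mass $z$ equals $m_{j-1}(i)$ for these $i$, and

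$$\nu([0,t))-zt=M_{j,t}(\rho_{j-1}\mathbf 1_Q).$$

Only cells with $z\le\tau$ contribute. Let $G$ range over the grid intervals of the $j$th axis if $j<s$, and over the atoms of $\nu$ if $j=s$.

We have $\rho_s\le\rho_j\le\rho_{j-1}$. Hence the points in $Q\times G$ contribute at most $\nu(G)$, and they contribute nothing unless $\nu(G)>\tau'$. In that case $\nu(G)\ge2z|G|$, and so

$$\nu(G)\le\frac{\nu(G)^3}{\tau'^2}\le\frac{8(\nu(G)-z|G|)^3}{\tau'^2}.$$

By Lemma 3, the contribution of $Q$ is at most $96\,\tau\,\tau'^{-2}\int_0^1M_{j,t}(\rho_{j-1}\mathbf 1_Q)^2dt$. Sum over $Q$ and apply Lemma 2. □

*Proof of Theorem 1.* Fix $1\le r<s$. Put $k=s-r$ and $\delta=\mathcal D^{2/(k+2)}\le1$. Let $K=2^{s+1}C_0$ and $\tau_j=K^j\delta^{e_j}$, where

$$e_j=\begin{cases}j,&0\le j\le k,\\ k+1-2^{k-j},&k\le j\le s.\end{cases}$$

Since $e_j\le e_{j-1}+1$, we have $\tau_j\ge2\delta\tau_{j-1}$. Moreover,

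$$\frac{\tau_{j-1}\mathcal D^2}{\delta\,\tau_j^2}=K^{-j-1}\delta^{\,k+1+e_{j-1}-2e_j}\le K^{-j-1},$$

because the exponent of $\delta$ is $k-j$ for $j\le k$ and zero for $j>k$.

We have $m_0(i)=\tau_0$. So if $m_s(i)>\tau_s$, there is a $j$ with $m_{j-1}(i)\le\tau_{j-1}$ and $m_j(i)>\tau_j$. By (4) and Proposition 2,

$$2^{-s}\le n\tau_s+C_0\sum_{j\ge1}K^{-j-1}\le n\tau_s+2^{-s-1}.$$

Thus $\delta^{e_s}\ge(2^{s+1}K^sn)^{-1}$, and

$$\mathcal D^2=\delta^{k+2}\ge(2^{s+1}K^sn)^{-(k+2)/(k+1-2^{-r})}.$$

Finally, $(k+2)/(k+1-2^{-r})=1+1/d(s,r)$. Choosing $r$ to attain the maximum in (1) finishes the proof. □

**Remark 3.** For fixed $b$, $t$ and $s$, every $(t,m,s)$-net in base $b$ has star discrepancy $O(n^{-1}(\log n)^{s-1})$ [8]. Since $d_s>1$ for $s\ge3$, no sampling scheme whose realizations are such nets can be CNQD once $m$ is large. This holds whatever randomization is used.

## 4. Sampling schemes that attain the exponent

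We generate the coordinates one at a time. Given all earlier coordinates of all the points, the new ones will be uniform and pairwise NQD. Taking conditional expectations then shows that each point is uniform and that the scheme is CNQD.

The difficulty is to let many points share a coordinate value, since ties are a form of positive dependence. We first show how many ties NQD allows.

### 4.1. NQD variables with many ties

Let $B\ge1$ be an integer, and cut $[0,1)$ into $B$ equal *slots*. Let $\mathcal G$ be a partition of $[0,1)$ into intervals that are unions of slots. Draw an independent uniform point in each interval of $\mathcal G$, and assign that value to all slots in the interval.

**Lemma 4.** *For every real $H$ with $1\le H\le\sqrt B$, there is such a partition $\mathcal G(B,H)$ into at most $20B/H$ intervals, each of length at most $H/B$, with the following property. If $B\ge2$, the values of two distinct slots chosen uniformly at random are NQD.*

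The proof is in the appendix. The intervals get shorter near $0$ and $1$, where NQD leaves no room for ties.

We now iterate this construction along a rooted tree whose root has level $0$ and whose leaves all have level $L+1$. The tree is *regular* if all nodes of level $\ell$ have the same number $B_\ell$ of children, for $0\le\ell\le L$. A node of level $\ell$ then has $z_\ell=B_\ell\cdots B_L$ leaves below it, with $z_{L+1}=1$.

**Proposition 3.** *Consider a regular tree and real numbers $1\le H_\ell\le\sqrt{B_\ell}$. Put $h_\ell=H_\ell\cdots H_L$ and $h_{L+1}=1$. The leaves can be given uniform, pairwise NQD random labels in $[0,1)$ such that, below any node of level $\ell$:*

*(i) the number of labels smaller than $t$ has variance at most $h_\ell^2/4$, for every $t$;*

*(ii) there are at most $20^{L+1}z_\ell/h_\ell$ distinct labels.*

*Proof.* Let $\mathcal P_{L+1}=\{[0,1)\}$. Obtain $\mathcal P_\ell$ from $\mathcal P_{\ell+1}$ by replacing each interval with a rescaled copy of $\mathcal G(B_\ell,H_\ell)$. Then $\mathcal P_\ell$ has at most $20^{L+1}z_\ell/h_\ell$ intervals, each of length at most $h_\ell/z_\ell$.

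A node $v$ of level $\ell$ will carry a value $Y_{v,G}\in G$ for each $G\in\mathcal P_\ell$. At the root, these values are independent and uniform over their intervals.

Values are passed down as follows. For each $v$ of level $\ell\le L$ and each $G\in\mathcal P_{\ell+1}$, independently choose a uniform bijection between the children of $v$ and the $B_\ell$ equal slots of $G$. A child $v'$ receives $Y_{v',G}=Y_{v,G^*}$, where $G^*\in\mathcal P_\ell$ contains its slot. By induction, the values at any fixed node are independent and uniform over their intervals. A leaf carries a single value, which is its label.

We claim that the labels below $v$ are the values $Y_{v,G^*}$, each repeated $z_\ell|G^*|$ times. This is clear for a leaf. In general, $Y_{v,G^*}$ goes to $B_\ell|G^*|/|G|$ children, and by induction each passes it to $z_{\ell+1}|G|$ leaves. This proves the claim, and (ii) follows. In the count of labels below $t$, only the interval containing $t$ makes a random contribution. That contribution is a Bernoulli variable times a multiplicity of at most $h_\ell$, which gives (i).

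It remains to prove NQD. Take two leaves whose last common ancestor $v$ has level $\ell$, and let $v',v''$ be the children of $v$ leading to them. Tracing the labels upward, we can write them as $Y_{v',G'}$ and $Y_{v'',G''}$ with random $G',G''\in\mathcal P_{\ell+1}$.

The interval $G'$ depends only on bijections in the subtree of $v'$, and $P(G'=G)=|G|$. The same holds for $G''$ and $v''$. Hence $G'$ and $G''$ are independent of each other, and of the values and bijections at $v$.

Condition on $(G',G'')$. The two labels are uniform over $G'$ and $G''$. If $G'\ne G''$, they are independent. If $G'=G''$, they are a rescaled copy of the pair in Lemma 4. In both cases, the probability that they lie below $\alpha$ and $\beta$ respectively is at most

$$\frac{|G'\cap[0,\alpha)|}{|G'|}\cdot\frac{|G''\cap[0,\beta)|}{|G''|}.$$

The expectation of this product is $\alpha\beta$. □

When every $H_\ell=1$, the labels below each node are stratified. This is the structure of a scrambled $(0,m,2)$-net, transported to a tree in the spirit of [1]. The freedom to take $H_\ell>1$ is what improves the exponent.

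### 4.2. Adding one coordinate

The trees we meet need not be regular. The next lemma, proved in the appendix, is a version of a pigeonholing device from fractal geometry [2, 4]. A set of leaves *spans* the tree formed by those leaves and their ancestors.

**Lemma 5.** *If a tree has $n$ leaves, all of level $L+1$, they can be partitioned into at most $(1+\log_2n)^{L+1}$ sets that each span a regular tree.*

Fix integers $b\ge2$ and $L\ge1$, and put

$$\delta_\ell=b^{-\ell},\qquad\eta=b^{-L},\qquad\Xi=b\,\big(20(1+\log_2n)\big)^{L+1}.$$

For points $\mathbf x_1,\dots,\mathbf x_n\in[0,1)^j$, with repetitions allowed, let $N_\ell$ be the number of $b$-adic cubes of side $\delta_\ell$ that they occupy. Let

$$\Lambda_\ell=\max_{0\le p\le\ell}\delta_pN_p .$$

**Proposition 4.** *Given such points, with $j\ge1$, let $W=\max(n\eta,\Lambda_L)$. There are uniform, pairwise NQD variables $X_1,\dots,X_n$ such that:*

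*(i) for every $t\in[0,1]$,*

$$\int_{[0,1]^j}\mathrm E\Big(\sum_{i:\,\mathbf x_i<\mathbf u}(\mathbf 1_{X_i<t}-t)\Big)^2d\mathbf u\le j\,\Xi\,W;$$

*(ii) for $0\le\ell\le L$, the points $(\mathbf x_i,X_i)$ always occupy at most $\Xi\sqrt{n\Lambda_\ell/\eta}$ of the $b$-adic cubes of side $\delta_\ell$.*

*The law of $(X_1,\dots,X_n)$ depends only on which cubes of side $\eta$ contain the $\mathbf x_i$.*

*Proof.* Form the tree whose nodes of level $\ell\le L$ are the occupied cubes of side $\delta_\ell$, and whose leaves are the indices $i$. Split it into regular pieces by Lemma 5. Different pieces will be labelled independently.

Fix a piece with $n'$ leaves and $N'_\ell$ nodes of level $\ell$, so that $z_\ell=n'/N'_\ell$. Put $\Lambda'_\ell=\max_{p\le\ell}\delta_pN'_p$, which is at most $\Lambda_\ell$. Define

$$h_\ell^2=\min\big(z_\ell,\ W/\Lambda'_\ell\big)\quad(0\le\ell\le L),\qquad h_{L+1}=1,\qquad H_\ell=h_\ell/h_{\ell+1}.$$

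We have $1\le h_L^2\le B_L$. For $\ell<L$, we have $z_\ell/z_{\ell+1}=B_\ell$ and $1\le\Lambda'_{\ell+1}/\Lambda'_\ell\le B_\ell$. Hence $1\le H_\ell^2\le B_\ell$ for all $\ell$, and we may label the piece by Proposition 3.

*Proof of (ii).* The labelled piece occupies at most $20^{L+1}n'/h_\ell$ cubes of side $\delta_\ell$. Since $N'_\ell\le\Lambda_\ell/\eta$ and $W\ge n\eta$,

$$\frac{n'^2}{h_\ell^2}=\max\Big(n'N'_\ell,\ \frac{n'^2\Lambda'_\ell}{W}\Big)\le\frac{n\Lambda_\ell}{\eta}.$$

Summing over the pieces gives (ii).

*Proof of (i).* Fix $\mathbf u\in(0,1)^j$. Call a cube *full* if it is contained in $[\mathbf 0,\mathbf u)$, and call a leaf $i$ full if $\mathbf x_i<\mathbf u$. The root is not full.

Group the full leaves of the piece by their full ancestor closest to the root, which may be the leaf itself. By pairwise NQD, the counts of labels below $t$ in different groups have nonpositive covariance. The variance for the piece is thus at most the sum of $h_\ell^2/4$ over these ancestors, where $\ell$ is the level of the ancestor.

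A node of level $\ell$ can be such an ancestor only if its parent cube meets $[\mathbf 0,\mathbf u)$ without being contained in it. The set of such $\mathbf u$ has measure at most $j\delta_{\ell-1}$. So the piece contributes at most

$$\frac j4\sum_{\ell=1}^{L+1}\delta_{\ell-1}N'_\ell h_\ell^2\tag{5}$$

to the integral in (i). Each summand with $\ell\le L$ is at most $bW$, and the last is $\eta n'\le W$. The contributions of independent pieces add, and $L+1\le20^{L+1}$. This proves (i). □

### 4.3. The construction

**Theorem 2.** *For each $s\ge3$ there is a constant $C_s$ such that, for every $n\ge3$, some CNQD scheme with $n$ points in $[0,1)^s$ satisfies*

$$\mathcal D^2\le n^{-1-1/d_s}\exp\big(C_s\sqrt{\log n\,\log\log n}\big).$$

*Moreover, $d_s=d(s,r)$ whenever $2^r+r-1\le s\le2^{r+1}+r$, and $d_s=s-\log_2s+O(1)$.*

*Proof.* The stated ranges cover all $s\ge3$ as $r$ runs over the positive integers. Fix such an $r$, and put $k=s-r$ and $d=d(s,r)$. Then

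$$k\ge2,\qquad2^r-1\le k\le2^{r+1},\qquad d=k+1-\frac{k+2}{2^r+1}\in[k-1,k].\tag{6}$$

Let $\omega=\sqrt{\log n\log\log n}$. Write $x\lesssim y$ if $x\le e^{C\omega}y$ with $C$ depending only on $s$. Take $b=\lceil e^\omega\rceil$, and let $L$ be the least integer with $b^L\ge n^{1/d}$. Since $L\le1+(\log n)/\omega$, we have

$$\Xi\lesssim1,\qquad n\le\eta^{-d}\lesssim n .$$

Let the first coordinates be a stratified sample of $[0,1)$ in random order. They are pairwise NQD, and $n^2S_1\le1/4$. Generate coordinates $2,\dots,s$ successively by Proposition 4. Its last assertion ensures measurability. The resulting scheme is CNQD.

Let $N_{j,\ell}$ and $\Lambda_{j,\ell}$ refer to the projection on the first $j$ coordinates. We show that every realization satisfies

$$\Lambda_{j,L}\lesssim n\eta,\qquad1\le j\le s-1.\tag{7}$$

*The case $j<k$.* The trivial bound $N_{j,\ell}\le\delta_\ell^{-j}$ gives $\Lambda_{j,\ell}\le\delta_\ell^{1-j}$. Since $j\le d$, we get $\Lambda_{j,L}\le\eta^{1-d}\lesssim n\eta$.

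*The case $j\ge k$.* Put $\lambda_j=2^{s-j}-1$. We claim that

$$N_{j,\ell}\lesssim n\,(\eta/\delta_\ell)^{\lambda_j},\qquad k\le j\le s-1,\quad0\le\ell\le L.\tag{8}$$

For $j=k$, let $\delta_*=\eta^{(d+1)/(k+2)}=\eta^{2^r/(2^r+1)}$. The trivial bound and Proposition 4(ii) give, respectively,

$$N_{k,\ell}\le\delta_*^{-k}(\delta_*/\delta_\ell)^{k},\qquad N_{k,\ell}\lesssim\big(\eta^{-d-1}\delta_\ell^{2-k}\big)^{1/2}=\delta_*^{-k}(\delta_*/\delta_\ell)^{k/2-1}.$$

By (6), $k/2-1\le\lambda_k\le k$. Use the first bound when $\delta_\ell\ge\delta_*$ and the second otherwise. This yields

$$N_{k,\ell}\lesssim\delta_*^{\lambda_k-k}\delta_\ell^{-\lambda_k}=\eta^{-d}(\eta/\delta_\ell)^{\lambda_k},$$

where we used the identity $(\lambda_k-k)2^r/(2^r+1)=\lambda_k-d$. So (8) holds for $j=k$.

Now suppose (8) holds for some $j\le s-1$. Since $\lambda_j\ge1$,

$$\Lambda_{j,\ell}\lesssim n\eta\,(\eta/\delta_\ell)^{\lambda_j-1}.$$

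Taking $\ell=L$ gives (7) for this $j$. Proposition 4(ii) then gives $N_{j+1,\ell}\lesssim n(\eta/\delta_\ell)^{(\lambda_j-1)/2}$, and $(\lambda_j-1)/2=\lambda_{j+1}$. This completes the induction.

By (7) and Proposition 4(i), $n^2S_j\lesssim n\eta$ for $2\le j\le s$. The same holds for $j=1$, because $d\ge1$. Lemma 1 now gives

$$\mathcal D^2\lesssim\eta/n\le n^{-1-1/d}.$$

Comparison with Theorem 1 as $n\to\infty$ shows that $d\ge d_s$, and hence $d=d_s$. Finally, $r=\log_2s+O(1)$, so (6) gives $d_s=s-\log_2s+O(1)$. □

## 5. Sampling schemes without clustering

We now show that the clustering used in Section 4 is necessary, and that the usual randomizations rule it out. Call a scheme *$\kappa$-spread* if

$$P\big(\|\mathbf U_I^{(s-1)}-\mathbf U_J^{(s-1)}\|_\infty\le\delta\big)\le\kappa\,\delta^{s-1}\qquad\text{for all }0<\delta\le1 .$$

**Theorem 3.** *Let $s\ge3$. Every $\kappa$-spread CNQD scheme satisfies $\mathcal D^2\ge c_{s,\kappa}\,n^{-1-1/(s-1)}$, where $c_{s,\kappa}>0$. For $n=2^{(s-1)L}$ with $L\ge1$, some $2^s$-spread CNQD scheme attains this order.*

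*Proof.* In the setting of Section 3, take $\delta=n^{-1/(s-1)}$. Then $\mathrm E\,m_{s-1}(I)\le(1+\kappa)/n$. Put

$$\tau=2^{s+2}(1+\kappa)/n,\qquad\tau'=2^{-s-2}/n .$$

Markov's inequality gives $\pi\{i:m_{s-1}(i)>\tau\}\le2^{-s-2}$, and (4) gives $\pi\{i:m_s(i)\le\tau'\}\le2^{-s-2}$. Proposition 2 with $j=s$ therefore yields $2^{-s-1}\le C_0\tau\mathcal D^2/(\delta\tau'^2)$. This is the lower bound.

For the construction, place one independent uniform point in each dyadic cube of side $2^{-L}$ in $[0,1)^{s-1}$, and order the points at random. Let $\chi(x,y)$ indicate that $x$ and $y$ share their first $L$ binary digits. Two distinct points have joint density

$$\frac n{n-1}\Big(1-\prod_{a<s}\chi(x_a,y_a)\Big)\le2,$$

so the scheme will be $2^s$-spread. Each of the successive conditional densities is proportional to $1-\theta\chi$ for some $\theta\in[0,1]$. It is a mixture of the independent and the stratified pair densities, and so it is NQD with uniform marginals.

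Add the last coordinate by Proposition 3, using the tree of dyadic cubes with $B_L=1$ and all $H_\ell=1$. By (5), $n^2S_s=O(2^{(s-2)L})$.

An anchored box in $[0,1)^{s-1}$ cuts at most $(s-1)2^{(s-2)L}$ of the cubes. Hence $n^2\mathrm E\int\Delta_{s-1}^2=O(2^{(s-2)L})$ as well. The proof of Lemma 1 gives $\mathcal D^2=S_s+\frac13\mathrm E\int\Delta_{s-1}^2=O(n^{-1-1/(s-1)})$. □

As in [7], let $D_\gamma$ be the set of pairs in $[0,1)^2$ sharing exactly $\gamma$ initial base $b$ digits. Its area is $(b-1)b^{-\gamma-1}$. A *base $b$ scrambling* sends any two points that share exactly $\gamma_a$ initial digits in coordinate $a$ to a pair uniform over $\prod_aD_{\gamma_a}$ [11, Remark 2.2]. We interpret $D_\infty$ as the diagonal.

Under a scrambling or a uniform shift modulo one, the pairs of coordinates are independent given $(I,J)$ and have uniform marginals. For these schemes, the marginal condition in Definition 1 therefore holds automatically.

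**Corollary 1.** *Let $s\ge3$. A CNQD scheme obtained from a point set by a base $b$ scrambling, or by a uniform random shift modulo one, satisfies $\mathcal D^2\ge c\,n^{-1-1/(s-1)}$. The constant $c>0$ depends only on $s$ and, for a scrambling, on $b$.*

*Proof.* We check that the scheme is $\kappa$-spread.

*Random shift.* Let $\delta\le1/3$, and let $p$ be the probability that the two projections are within distance $\delta$ on the torus. This event depends only on $(I,J)$, so it is independent of $\mathbf U_I$. If it occurs and $\mathbf U_I^{(s-1)}\in[\delta,2\delta)^{s-1}$, then $\mathbf U_J^{(s-1)}\in[0,3\delta)^{s-1}$. By (2), $p\,\delta^{s-1}\le(6\delta^2)^{s-1}$. Thus $\kappa=6^{s-1}$ works, the case $\delta>1/3$ being trivial.

*Scrambling.* Let $\gamma_a$ be the number of initial digits shared by $U_{I,a}$ and $U_{J,a}$. Applying (2) to the box $\prod_{a<s}[0,b^{-q_a})\times[0,1)$ gives

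$$P(\gamma_a\ge q_a\text{ for all }a<s)\le b^{-\sum_aq_a}.$$

Choose $\ell$ with $b^{-\ell-1}<\delta\le b^{-\ell}$. A pair in $D_\gamma$ is separated by one of $(b-1)b^\gamma$ division points. The pairs within distance $\delta$ that are separated by a given point have area at most $\delta^2$. So, given $\gamma_a$, the probability that $|U_{I,a}-U_{J,a}|\le\delta$ is at most $b^{1+2(q_a-\ell)}$, where $q_a=\min(\gamma_a,\ell)$.

Summing over the possible $q_a$, the probability that the projections are within distance $\delta$ is at most

$$\Big(\sum_{q=0}^{\ell}b^{1+q-2\ell}\Big)^{s-1}\le(2b^2\delta)^{s-1}.\qquad\square$$

## 6. Conclusion

Theorems 1 and 2 give the exact discrepancy exponent of CNQD schemes in every dimension $s\ge3$. The combination found in [7] for two-dimensional nets, namely conditional NQD together with the quasi-Monte Carlo rate, is impossible in every higher dimension. In dimension three the best order is $n^{-8/5+o(1)}$, and scrambled or shifted point sets cannot improve on $n^{-3/2}$.

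These results limit a sufficient condition for variance reduction. They do not apply to schemes that match MC on monotone functions for other reasons. Our constants depend on $s$, and a factor $\exp(O(\sqrt{\log n\log\log n}))$ separates the two bounds. It would be of interest to remove that factor, and to find the corresponding exponents for classes of smooth integrands.

## Appendix

*Proof of Lemma 3.* By homogeneity, assume $z=1$. Let the atoms be $t_1<\dots<t_q$, with cumulative masses $p_1<\dots<p_q=1$. Put $t_0=p_0=0$ and $t_{q+1}=1$. The computation behind the classical Cramér–von Mises formula gives

$$\int_0^1\big(\nu([0,t))-t\big)^2dt=\frac13\sum_{i=0}^q\big[(t_{i+1}-p_i)^3-(t_i-p_i)^3\big]=\sum_{i=1}^q\int_{p_{i-1}}^{p_i}(t_i-p)^2dp .$$

The atoms in $G$ correspond to a range of $p$ of length $\nu(G)$, on which the integrand is at least $\operatorname{dist}(p,G)^2$. These ranges are disjoint for different $G$. The integral of $\operatorname{dist}(p,G)^2$ over an interval of length $\nu(G)$ is smallest when that interval is concentric with $G$. It then equals $(\nu(G)-|G|)_+^3/12$. □

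*Proof of Lemma 4.* Work on $[0,B]$, so that slots have unit length. Cut at all points of $[0,B]$ of the forms

$$\lfloor i^2/32\rfloor,\qquad B-\lfloor i^2/32\rfloor,\qquad i\lfloor H\rfloor\qquad(i=0,1,2,\dots).$$

Each resulting interval has length at most $H$. The first two families involve only $i<\sqrt{32(B+1)}\le8\sqrt B$. So the number of intervals is at most $16\sqrt B+1+2B/H\le20B/H$.

We claim that every interval $[p,q)$ of the partition, with $h=q-p$, satisfies

$$Bh^2\le q(B-p).\tag{9}$$

The positive integers $q$ and $B-p$ have sum $B+h$. If $h=1$, this gives (9) at once.

Let $h\ge2$, and let $i$ be the largest integer with $\lfloor i^2/32\rfloor\le p$. Then $q\le\lfloor(i+1)^2/32\rfloor$, so $h<(2i+1)/32+1$. Hence $2i+1>32(h-1)\ge16h$, and $i\ge8h$. It follows that $q\ge p+1>i^2/32\ge2h^2$. The second family of cuts gives $B-p\ge2h^2$ in the same way. One of $q$ and $B-p$ is at least $B/2$, which proves (9).

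Now rescale to $[0,1)$. Let $X,Y$ be the values of the two random slots; both are uniform. Let $Z(\alpha)$ be the number of slots with value below $\alpha$. For $\alpha\le\beta$,

$$\mathrm{Cov}(Z(\alpha),Z(\beta))=B\alpha(1-\beta)+B(B-1)\big(P(X<\alpha,Y<\beta)-\alpha\beta\big).$$

It suffices to bound this covariance by $B\alpha(1-\beta)$. The covariance is zero unless $\alpha$ and $\beta$ lie in the same interval $[p/B,q/B)$. In that case it equals

$$(B\alpha-p)(q-B\beta)\le\frac{hB\alpha}{q}\cdot\frac{hB(1-\beta)}{B-p}\le B\alpha(1-\beta),$$

where the last step is (9). □

*Proof of Lemma 5.* We prove the following by downward induction on $\ell$. The leaves below any node $v$ of level $\ell$ can be partitioned into sets spanning regular trees rooted at $v$, whose *types* $(B_\ell,\dots,B_L)$ are distinct sequences of powers of two.

This is trivial at a leaf, where the type is empty. Suppose it holds for the children of $v$. For each type, consider the children that have a set of that type. Using the binary expansion of their number, split these children into groups whose sizes are distinct powers of two. Within each group, merge the sets of that type. The merged sets span regular trees rooted at $v$, and their types are distinct.

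At the root, a type has $L+1$ entries, each a power of two not exceeding $n$. So there are at most $(1+\log_2n)^{L+1}$ sets. □
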